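# POLYNOMIAL OPTIMALITY OF VOLUME CORRECTION FOR ROBUST ESTIMATION OF MARGINAL LIKELIHOODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of independent posterior draws, with their likelihood values, that is needed to estimate a marginal likelihood. The posterior is assumed to contain, as a mixture component, some member of a given family. The family is arbitrary, except that its members lie within Kullback-Leibler divergence $D$ of the prior. The rest of the posterior is unrestricted, and may be heavy enough to matter at the required accuracy. We show that the minimax number of draws is determined, up to a fixed polynomial and a small change in accuracy, by a one-sided covering number of the family. Whatever any estimator achieves with $m$ draws is achieved, up to any fixed slack in accuracy, by a volume correction with $O((1+D)^2m^4)$ draws. For coordinatewise monotone components in dimension $d$ that are bounded by $e^D$ times a product prior, with $14\le D\le cd/\log d$, the logarithm of the minimax number of draws is of order $(D^2d)^{1/3}$ up to a factor $(\log d)^{2/3}$. The results concern sample size, not computing time.

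**Key words and phrases:** Bayes factor, contamination, covering number, marginal likelihood, minimax lower bound, reciprocal importance sampling.

## 1. Introduction

Let $\pi$ be a prior on $R^d$ and $L$ a likelihood. Bayesian model comparison requires the marginal likelihood $C=\int L\,d\pi$. A posterior simulation leaves behind draws $\theta^{(1)},\dots,\theta^{(m)}$ and the values $L(\theta^{(i)})$, and one would like to obtain $C$ from this output alone. The volume correction of DiCiccio *et al.* (1997) divides a known volume by the proportion of draws that it captures. Huang, Hsiao and Chang (2003) studied how large this volume should be when the region is an ellipsoid about the mode.

Behind that problem lies a larger one. What is the best that any method can do with the posterior output, and how much is lost by using a volume correction? Metodiev *et al.* (2023) argue informally that estimators of this type are the only accurate, generic and simple ones. We are not aware of a theorem of this kind, nor of a general criterion for when polynomially many draws suffice. This article gives both.

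Some condition is needed, since a complete description of the shape of the posterior can make $C$ a function of one likelihood value (Example 4.2). We use the premise on which volume correction rests, that the shape is trusted on only part of the posterior mass. Let $\mathcal P$ be any family of densities whose Kullback-Leibler divergence from the prior is at most $D$. Suppose that the posterior is a mixture of a member of $\mathcal P$, with weight $w$, and an arbitrary density. Let $m(\varepsilon,w)$ be the least number of independent draws from which $\log C$ can be estimated within $\varepsilon$.

We define a quantity $\kappa(\varepsilon)$ that measures how many functions must be tried before one of them lies almost entirely under the graph of an unknown member of $\mathcal P$, relative to the mass which that function captures. Our main result is that, for $0<\eta\le\min(\varepsilon,1)$ and $w\le e^{-2\varepsilon-2\eta}$,

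$$(1.1)\qquad \left(\frac{\eta^5\,\kappa(\varepsilon+\eta)}{A\,D_\eta^2}\right)^{1/4}\le m(\varepsilon,w)\le \frac{A\,\kappa(\varepsilon-\eta)}{w\eta^2},\qquad D_\eta=2D+4+\log(1/\eta).$$

Here and below, $A$ and $c$ denote positive absolute constants whose values may change. The lower bound holds for all estimators, and the upper bound is attained by a volume correction. No smoothness, convexity or parametric form is required of $\mathcal P$. Thus $\kappa$ plays the part that metric entropy plays in density estimation (Yang and Barron (1999)).

The lower bound also applies to assumption-free upper confidence bounds for $C$ that are tight on small multiplicative perturbations of $\mathcal P$. In either setting, no use of the posterior output improves on volume correction by more than a polynomial in the sample size and $D$.

Section 2 reviews earlier work, and Section 3 states the general results. Section 4 gives examples, including a nonparametric family with a boundary mode. Section 5 discusses limitations. The proofs are collected in the Appendix.

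## 2. Literature review

### 2.1 Volume-corrected Laplace-Metropolis method

The Laplace-Metropolis estimator $C_{Lap}$ (Lewis and Raftery (1997)) integrates a normal approximation fitted to the draws. For an ellipsoid $B$ of probability $\alpha$ under that approximation, DiCiccio *et al.* (1997) proposed

$$(2.1)\qquad \frac{\alpha\,C_{Lap}}{\hat P(B)},$$

where $\hat P(B)$ is the proportion of draws in $B$. The numerator is the volume under the approximation over $B$. Huang *et al.* (2003) chose $\alpha$ from an expansion of the mean square relative error (MSRE) $E(C/\hat C-1)^2$, and showed that the choice is invariant under linear transformations. Their comparison is among radii, for a fixed posterior and large $m$.

### 2.2 Reciprocal importance sampling

Gelfand and Dey (1994) estimate $1/C$ by a posterior average of a known density divided by the unnormalized posterior. Robert and Wraith (2009), McEwen *et al.* (2021) and Metodiev *et al.* (2023) choose that density from the draws. The estimator used below is a truncated member of this family. The identity behind it is a special case of the bridge identity of Meng and Wong (1996). The main contribution here is the converse theorem.

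### 2.3 Lower bounds and related techniques

For a given proposal distribution, sample size requirements were obtained by Chatterjee and Diaconis (2018), Block and Shetty (2026) and Micaletto (2026). Ge *et al.* (2020) treat log-concave densities that can be evaluated anywhere. In all these works the target is evaluated at points other than its own draws.

For estimation from draws alone, Baldin and Reiß (2016) give minimax rates for the volume of a convex body in fixed dimension. The work closest to ours is Eldan (2011), who proved that polynomially many uniform points do not determine that volume. He constructed random bodies of different volumes whose points look like independent draws from one density. We show that an obstruction of this kind exists, after contamination, for every family on which volume correction fails.

Three other ideas are borrowed. Lemma A.2 is a variational form of the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). The duality argument is in the spirit of the dense model theorem (Reingold *et al.* (2008)). Randomized covers like the one below were used by Beimel *et al.* (2019) to characterize private learning.

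## 3. Optimality of volume correction

**ASSUMPTIONS.** (i) The prior $\pi$ is a known probability measure on $R^d$ with a Lebesgue density. A likelihood is any measurable $L\ge0$ with $0<C(L)=\int L\,d\pi<\infty$. (ii) An estimator is a possibly randomized function of $m\ge1$ pairs $(\theta^{(i)},L(\theta^{(i)}))$, where the $\theta^{(i)}$ are independent posterior draws. It may depend on $\pi$ and $\mathcal P$, but has no other access to $L$. (iii) $\mathcal P$ is a nonempty family of probability densities with respect to $\pi$, and $\int p\log p\,d\pi\le D<\infty$ for all $p\in\mathcal P$.

Assumption (iii) is used only for the converse. In regular models with $n$ observations, $D$ is typically of order $d\log n$.

For $0<w\le1$, put

$$\mathcal L(w)=\{L:\ L/C(L)\ge wp\ \text{ almost everywhere, for some }p\in\mathcal P\}.$$

Then $m(\varepsilon,w)$ is the least $m$ for which some estimator satisfies $P_L(|\log(\hat C/C)|\le\varepsilon)\ge3/4$ for all $L\in\mathcal L(w)$. It is infinite if there is no such $m$.

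Let $\varepsilon\ge0$ and $0<a\le1$. Call a function $\lambda\ge0$ an *$(a,\varepsilon)$-correction* for $p$ if

$$(3.1)\qquad \int\min(\lambda,p)\,d\pi\ge a\qquad\text{and}\qquad\int\lambda\,d\pi\le e^{2\varepsilon}a .$$

The region under $\lambda$ then captures mass at least $a$, and at least a fraction $e^{-2\varepsilon}$ of it lies under $p$. Write $G_p(a,\varepsilon)$ for the set of these functions. Define the *inner entropy* and the *correction complexity* of $\mathcal P$ by

$$(3.2)\qquad H(a,\varepsilon)=\inf_\Lambda\,\sup_{p\in\mathcal P}\,\log\frac1{\Lambda(G_p(a,\varepsilon))},\qquad \kappa(\varepsilon)=\inf_{0<a\le1}\frac{1+H(a,\varepsilon)}a ,$$

where $\Lambda$ ranges over Borel probability measures on the nonnegative functions in $L^1(\pi)$.

If a list of $N$ functions contains a correction for every $p$, then $H\le\log N$. A correction need not resemble $p$. The minimization over $a$ is the general form of the choice of $\alpha$ in (2.1): small regions are easier to fit under the posterior, but fewer draws fall in them.

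### 3.1 The volume-corrected estimator

Let $U_1,\dots,U_m$ be independent uniform variables on $(0,1)$. The points $(\theta^{(i)},U_iL(\theta^{(i)}))$ are uniformly distributed under the graph of $L$, with respect to the product of $\pi$ and Lebesgue measure. Given $\lambda$ and an integer $k$, increase $s$ until $k$ of these points lie under the graph of $s\lambda$. This happens at $s=Z_{(k)}$, the $k$-th smallest of the ratios $Z_i=U_iL(\theta^{(i)})/\lambda(\theta^{(i)})$. As in (2.1), divide the volume by the proportion captured:

$$(3.3)\qquad \hat C(\lambda)=\frac{Z_{(k)}\int\lambda\,d\pi}{k/m}.$$

We set $\hat C(\lambda)=\infty$ if $Z_{(k)}=\infty$.

*Implementation.* Take $\Lambda$ and $H\ge0$ such that $\Lambda(G_p(a,\varepsilon))\ge e^{-H}$ for all $p\in\mathcal P$, and let $0<\eta\le1$.

1. Draw $N=\lceil3e^H\rceil$ functions $\lambda_1,\dots,\lambda_N$ from $\Lambda$, independently of each other and of the posterior sample.
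2. Put $k=\lceil3(H+6)/\eta^2\rceil$.
3. Report $\hat C_{vc}=\min_j\hat C(\lambda_j)$.

**THEOREM 3.1.** *Assume (i) and (ii), and let $m\ge3k/(wa)$. Then*

(a) *$P_L(\hat C_{vc}\ge e^{-\eta}C)\ge0.99$ for every likelihood $L$;*

(b) *$P_L(\hat C_{vc}\le e^{2\varepsilon+\eta}C)\ge0.95$ for every $L\in\mathcal L(w)$.*

*Consequently the estimator $e^{-\varepsilon}\hat C_{vc}$ gives $m(\varepsilon+\eta,w)\le A\kappa(\varepsilon)/(w\eta^2)$.*

By (a), $e^{\eta}\hat C_{vc}$ is an upper confidence bound for $C$ even when the family $\mathcal P$ is entirely wrong.

### 3.2 The converse

**THEOREM 3.2.** *Assume (i), (ii) and (iii). Let $\varepsilon\ge0$ and $0<\eta\le1$. Suppose that an estimator $\hat C$ based on $m$ draws satisfies, for every $p\in\mathcal P$,*

$$(3.4)\qquad P_L(\hat C\le e^{\varepsilon}C)\ge3/4\quad\text{whenever }\ e^{-\eta}p\le L\le e^{\eta}p,$$

$$(3.5)\qquad P_L(\hat C\ge e^{-\varepsilon}C)\ge3/4\quad\text{whenever }\ L/C(L)\ge e^{-2\varepsilon-2\eta}p .$$

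*Then, with $a=\eta e^{-\eta}/(100m)$ and $D_\eta$ as in (1.1),*

$$(3.6)\qquad H(a,\varepsilon+\eta)\le\frac{A\,D_\eta^2m^3}{\eta^4},\qquad\text{and hence}\qquad\kappa(\varepsilon+\eta)\le\frac{A\,D_\eta^2m^4}{\eta^5}.$$

The hypotheses cover two kinds of procedure. The first is any estimator with error at most $\varepsilon$, with probability $3/4$, on $\mathcal L(w)$ for some $w\le e^{-2\varepsilon-2\eta}$. For $\varepsilon\le1$, Markov's inequality shows that this includes every estimator with MSRE at most $\varepsilon^2/16$ on that class. The second is any estimator that satisfies (3.4) and for which $e^\varepsilon\hat C$ is a 75% upper confidence bound under all likelihoods. Such an estimator need not be accurate under contamination.

Combining the two theorems gives the following.

**COROLLARY 3.1.** *Assume (i), (ii) and (iii). Let $0<\eta\le\min(\varepsilon,1)$ and $w\le e^{-2\varepsilon-2\eta}$. Then (1.1) holds. If $m(\varepsilon,w)$ is finite, then for every $w'\in(0,1]$ there is a volume-corrected estimator that uses at most*

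$$\frac{A\,D_\eta^2\,m(\varepsilon,w)^4}{w'\eta^7}$$

*draws and estimates $\log C$ within $\varepsilon+2\eta$, with probability at least $0.94$, throughout $\mathcal L(w')$.*

The weight $w'$ is unrelated to $w$. So if some method tolerates an unmodelled mass of order $\varepsilon$, then a volume correction tolerates 99% unmodelled mass at polynomial cost.

**PROPOSITION 3.1.** (a) *The inner entropy is unchanged when $\pi$ and $\mathcal P$ are transported by a one-to-one bimeasurable reparametrization, linear or not.*

(b) *If $\mathcal P$ is a union of $J$ families with inner entropies $H_j$, then $H(a,\varepsilon)\le\max_jH_j(a,\varepsilon)+\log J$.*

(c) *If the estimator in Theorem 3.2 is also told the value of an arbitrary function of $p$ with $J$ possible values, the first bound in (3.6) increases by at most $\log J$.*

Part (c) allows the competing estimator to know, for example, the mode and Hessian of the modelled component to a fixed number of digits.

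## 4. Examples

### 4.1 Elementary families

*Example 4.1.* Suppose that every member of $\mathcal P$ is within total variation distance $1-e^{-2\varepsilon}$ of one of $N$ densities. Those densities are corrections with $a=e^{-2\varepsilon}$, so $\kappa(\varepsilon)\le e^{2\varepsilon}(1+\log N)$.

For instance, let the prior density be positive, let $\varepsilon\le1/2$, and consider normal laws with mean of norm at most $K$ and covariance eigenvalues in $[1/K,K]$. Then $\log N=O(d^2\log(Kd/\varepsilon))$. Hence $O(d^2\log(Kd/\varepsilon)/(w\varepsilon^2))$ draws suffice for every posterior that has such a component of weight $w$, however skewed or multimodal the remainder is.

*Example 4.2.* The restriction on $w$ in (1.1) cannot be dropped. Let $\mathcal P$ consist of the densities $2\cdot1_\Gamma$ with $\pi(\Gamma)=1/2$. If $w=1$, then $C=L(\theta^{(1)})/2$, and one draw suffices.

Yet $\kappa(\varepsilon)=\infty$ whenever $e^{2\varepsilon}<2$. To see this, take $\Gamma$ to be a random half of a partition into $2J$ cells of equal prior mass. For each $\lambda$, the integral $\int_\Gamma\lambda\,d\pi$ tends in probability to $\frac12\int\lambda\,d\pi$ as $J\to\infty$. By dominated convergence, $\inf_p\Lambda(G_p(a,\varepsilon))=0$ for every $\Lambda$.

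*Example 4.3.* In the second bound of (3.6), $D_\eta^2m^4$ cannot be replaced by anything of smaller order than $Dm^2$. Partition the space into $NM$ cells of equal prior mass, with $N\ge4$. Let $\mathcal P$ consist of the densities equal to $M$ on $N$ cells and zero elsewhere, so that $D=\log M$. Fix $\varepsilon,\eta\in(0,1]$.

Under the likelihoods in (3.4), $A\sqrt N$ draws visit at least $\sqrt N$ cells with probability $0.99$. Let $\lambda$ equal $M$ on the visited cells and zero elsewhere, and apply (3.3) to fresh draws. By Theorem 3.1, conditions (3.4) and (3.5) hold with $m=O(\sqrt N/\varepsilon^2)$.

On the other hand, put $\varepsilon'=\varepsilon+\eta$, fix $\lambda$ with $\int\lambda\,d\pi\le e^{2\varepsilon'}a$, and choose the $N$ cells at random. Then $\int\min(\lambda,p)\,d\pi$ is a sum of terms bounded by $1/N$, and its mean is at most $e^{2\varepsilon'}a/M$. Chernoff's bound is valid for sampling without replacement (Hoeffding (1963)). It shows that the sum reaches $a$ with probability at most $(e^{1+2\varepsilon'}/M)^{aN}$. Therefore $\kappa(\varepsilon')\ge N(D-1-2\varepsilon')$.

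### 4.2 Monotone likelihoods with a boundary mode

Let $\pi$ be uniform on $(0,1]^d$. Other product priors with densities reduce to this case by quantile transformations. Let $\mathcal M(d,D)$ be the family of densities that are nonincreasing in each coordinate and bounded by $e^D$. The mode is at a corner and no smoothness is assumed. The family satisfies (iii).

**THEOREM 4.1.** *Let $\mathcal P=\mathcal M(d,D)$, with $d\ge2$ and $14\le D\le cd/\log d$. If $e^{-D}\le\varepsilon\le1/10$ and $e^{-D}\le w\le1/2$, then*

$$c\,(D^2d)^{1/3}\le\log m(\varepsilon,w)\le A\,(D^2d)^{1/3}(\log d)^{2/3}.$$

Both bounds come from estimating $\kappa$, with no further statistical argument. The correction in the upper bound is obtained by moving a random fraction $t$ of the coordinates toward the mode. This smooths the density while keeping it under a multiple of $p$. It makes $\log H$ at most of order $D\log d/t$, and $\log(1/a)$ at most of order $D+t^2d$. Balancing the two gives the exponent $1/3$.

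## 5. Concluding remarks

When part of the posterior is left unmodelled, or an assumption-free upper bound is required, estimating a marginal likelihood from posterior output is polynomially equivalent to finding a region of known volume that lies almost entirely under the posterior density. This holds for every family with bounded divergence from the prior, and it reduces minimax lower bounds to a covering calculation.

The results have four limitations.

- The best exponent of $m$ in the bound on $\kappa$ lies between 2 and 4, and we have not determined it.
- The estimator examines about $e^H$ functions, so it is not in general computationally efficient.
- The converse concerns independent draws and their likelihood values. It does not cover methods, such as annealing or bridge sampling, that evaluate the likelihood elsewhere.
- The converse uses the fact that the unmodelled part is arbitrary. It need not hold if that part is required to be smooth.

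## Appendix: Theoretical details

We write KL for Kullback-Leibler divergence, $I$ for mutual information and TV for total variation distance.

PROOF FOR THEOREM 3.1. For a fixed $\lambda$ and $s>0$,

$$(A.1)\qquad P(Z_i\le s)=\frac1C\int\min(L,s\lambda)\,d\pi .$$

For (a), we may assume $\int\lambda\,d\pi>0$. Put $s=e^{-\eta}Ck/(m\int\lambda\,d\pi)$, so that (A.1) is at most $e^{-\eta}k/m$. If $\hat C(\lambda)<e^{-\eta}C$, then at least $k$ of the $Z_i$ are at most $s$. By Chernoff's bound this has probability at most

$$\exp\{-k(\eta-1+e^{-\eta})\}\le e^{-k\eta^2/3}\le e^{-H-6}.$$

Since $N\le4e^H$ and $4e^{-6}<0.01$, a union bound proves (a).

For (b), let $L\ge wCp$. With probability at least $1-e^{-3}$, some $\lambda_j$ lies in $G_p(a,\varepsilon)$. Fix such a $\lambda_j$ and put $s=e^\eta Ck/(ma)$. Then $s\le wC$, so $L\ge sp$, and (A.1) is at least $sa/C=e^\eta k/m$. Hence

$$P(Z_{(k)}>s)\le\exp\{-k(e^\eta-1-\eta)\}\le e^{-9}.$$

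If $Z_{(k)}\le s$, then $\hat C(\lambda_j)\le(m/k)se^{2\varepsilon}a=e^{2\varepsilon+\eta}C$. Since $e^{-3}+e^{-9}<0.05$, (b) follows. The last assertion follows by choosing $a$ and $\Lambda$ nearly optimally in (3.2). $\square$

The proof of Theorem 3.2 uses two lemmas. The first lets us work with likelihoods whose value at each point is random.

**LEMMA A.1.** *Let $\mathcal V\subset[0,\infty)$ be countable. Let $\rho(\theta,\cdot)$ be a probability kernel, supported for each $\theta$ on a finite subset of $\mathcal V\cap[0,G(\theta)]$, where $G\in L^1(\pi)$. Let $Q(d\theta,v)=v\rho(\theta,v)\pi(d\theta)$ have total mass $C_0>0$. Then there are random functions $L_J$, with $L_J(\theta)$ in the support of $\rho(\theta,\cdot)$, such that as $J\to\infty$:*

(a) *$C(L_J)\to C_0$ in probability;*

(b) *the law of $m$ observations from $L_J$, averaged over $L_J$, tends to $(Q/C_0)^m$ in total variation.*

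PROOF. Partition $R^d$ into cubes of side $1/J$, and attach independent uniform variables to the cubes. Let $L_J(\theta)$ be the quantile of $\rho(\theta,\cdot)$ at the variable attached to the cube containing $\theta$. Then $EC(L_J)=C_0$, and

$$\operatorname{Var}C(L_J)\le\sup_{\text{cubes}}\int_{\text{cube}}G\,d\pi\cdot\int G\,d\pi\to0 .$$

This proves (a). On the event $C(L_J)=0$, define the observations arbitrarily.

Fix distinct $\theta_1,\dots,\theta_m$ and values $v_i$ with $v_i\rho(\theta_i,v_i)>0$. For large $J$ the points lie in different cubes. With respect to $\pi$ and counting measure, the averaged density of the observations is then at least

$$\prod_iv_i\rho(\theta_i,v_i)\cdot E\big[C(L_J)^{-m}1\{C(L_J)>0\}\ \big|\ L_J(\theta_i)=v_i\text{ for all }i\big].$$

The conditioning affects only $m$ cubes, whose contribution to $C(L_J)$ tends to zero. So the lower limit of the expectation is at least $C_0^{-m}$. The positive part of the limiting density minus the averaged density therefore tends to zero almost everywhere. Dominated convergence gives (b). $\square$

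The second lemma modifies a mixing distribution so that no small amount of information can change the predictive law much. For mixing weights $\Pi$, write $P_\Pi=\sum_j\Pi_jP_j$.

**LEMMA A.2.** *Let $P_1,\dots,P_J$ and $R$ be probability measures with $\mathrm{KL}(P_j\|R)\le D'$ for all $j$. For every $\Pi$ and $\tau>0$ there is $\Pi^*$ such that $\Pi^*\le e^{D'/\tau}\Pi$ and*

$$(A.2)\qquad \mathrm{KL}(P_{\Pi'}\|P_{\Pi^*})\le\tau\,\mathrm{KL}(\Pi'\|\Pi^*)\quad\text{for every }\Pi' .$$

PROOF. Discard the indices with $\Pi_j=0$. The function

$$F(\Pi')=\mathrm{KL}(P_{\Pi'}\|R)-\tau\,\mathrm{KL}(\Pi'\|\Pi)$$

is continuous on the simplex, by dominated convergence. Let $\Pi^*$ maximize it, and put $F^*=F(\Pi^*)$. Then $F^*\ge F(\Pi)\ge0$.

For $j$ in the support of $\Pi^*$, the number

$$\ell_j=\int\log\frac{dP_{\Pi^*}}{dR}\,dP_j=\mathrm{KL}(P_j\|R)-\mathrm{KL}(P_j\|P_{\Pi^*})$$

is finite and at most $D'$. For $\Pi'$ carried by this support,

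$$F(\Pi')=F_0(\Pi')+\mathrm{KL}(P_{\Pi'}\|P_{\Pi^*}),\qquad F_0(\Pi')=\sum_j\Pi_j'\ell_j-\tau\,\mathrm{KL}(\Pi'\|\Pi).$$

Thus $F_0\le F\le F^*=F_0(\Pi^*)$, and $\Pi^*$ also maximizes $F_0$. By the Gibbs variational principle, $\Pi^*_j=\Pi_j\exp\{(\ell_j-F^*)/\tau\}$ on the support, and $F_0(\Pi')=F^*-\tau\,\mathrm{KL}(\Pi'\|\Pi^*)$.

The first identity gives the bound on $\Pi^*$. The second, together with $F(\Pi')\le F^*$, gives (A.2). For all other $\Pi'$ the right side of (A.2) is infinite. $\square$

PROOF FOR THEOREM 3.2. Put

$$\delta=\frac\eta4,\qquad r=e^{2\varepsilon+\eta},\qquad b=\frac\eta{100m},\qquad\tau'=\frac{10^{-6}\eta^2}{m^2D_\eta},\qquad\tau=\frac{\eta b\tau'}5 .$$

Fix a finite subfamily $\mathcal P_0\subset\mathcal P$ and a distribution $\Pi$ on it. In Steps 1 to 5 we find one function that is a correction for a set of densities whose $\Pi$-probability is not too small. Step 6 concludes by duality.

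*Step 1: rounding and regularization.* Let $\mathcal V=\{0\}\cup\{e^{j\delta}:j\in Z\}$. When $p(\theta)>0$, let $\rho_p(\theta,\cdot)$ be the distribution with mean $p(\theta)$ on the two grid points that enclose $p(\theta)$. Otherwise let it be the point mass at zero. Then

$$P_p(d\theta,v)=v\rho_p(\theta,v)\pi(d\theta)$$

is a probability measure whose $\theta$-marginal has density $p$.

Let $R=\pi\otimes\sigma$, where $\sigma(e^{j\delta})=\tanh(\delta/2)e^{-|j|\delta}$. We have $\rho_p\le1$, $\tanh(\delta/2)\ge\delta/3$ and $\int p\log_+p\,d\pi\le D+1/e$. Therefore

$$\mathrm{KL}(P_p\|R)\le2\int\log_+v\,dP_p+\log\frac3\delta\le2\Big(D+\frac1e+\delta\Big)+\log\frac{12}\eta\le D_\eta .$$

Take $\Pi^*$ from Lemma A.2, with $D'=D_\eta$. A bar will denote an average over $p\sim\Pi^*$, as in $\bar p$, $\bar\rho$ and $\bar P$. A subscript $\Pi'$ will denote an average over $\Pi'$.

Let $\lambda_0(\theta)$ be the smallest support point $v$ of $\bar\rho(\theta,\cdot)$ with $\bar\rho(\theta,(v,\infty))\le1/r$. Then $\bar\rho(\theta,[\lambda_0(\theta),\infty))>1/r$. Define

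$$h=\int\sum_v\min(\lambda_0(\theta),v)\,\bar\rho(\theta,v)\,\pi(d\theta).$$

The quantile property and Jensen's inequality give, respectively,

$$(A.3)\qquad \int\lambda_0\,d\pi\le rh,\qquad E_{\Pi^*}\int\min(\lambda_0,p)\,d\pi\ge h .$$

We claim that $h>b$. In Steps 2 to 4 we suppose that $h\le b$ and derive a contradiction.

*Step 2: adding mass.* Call $(\theta,v)$ *high* if $v>\max\{\lambda_0(\theta),b\bar p(\theta)\}$, and *low* otherwise. Let $S_p(\theta)$ be the $\rho_p(\theta,\cdot)$-probability of a high value. Then

$$\bar S\le1/r,\qquad\bar P(\text{low})\le h+b\le2b .$$

Define a kernel $\rho'_p$ as follows. Draw a value from $\rho_p(\theta,\cdot)$. If it is high, keep it. If it is low, replace it by the high value $v$ with probability $(r-1)\bar\rho(\theta,v)/(1-\bar S(\theta))$, and otherwise keep it. The total replacement probability $u=(r-1)\bar S/(1-\bar S)$ is at most one. Values only increase, so all values of $\rho'_p(\theta,\cdot)$ are at least $e^{-\delta}p(\theta)$.

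The measure $Q_p(d\theta,v)=v\rho'_p(\theta,v)\pi(d\theta)$ equals

$$(A.4)\qquad Q_p=(1-u1_{\rm low})P_p+(r-1)\frac{1-S_p}{1-\bar S}\,1_{\rm high}\bar P .$$

Let $C_p\ge1$ be its total mass. The average $\bar Q$ equals $r\bar P$ on high pairs and is at most $\bar P$ on low pairs. Hence its mass $\bar C$ satisfies

$$(A.5)\qquad r(1-2b)\le\bar C\le r,\qquad \mathrm{TV}(\bar Q/\bar C,\bar P)\le2b .$$

On average, then, the mass has been multiplied by almost $r$, and the law of one observation has hardly changed. We must show that the same is true of $m$ observations jointly.

*Step 3: near independence.* Given $p$, define a *trial* $Y$ and an acceptance rule as follows.

- With probability $1/(1+r)$, draw $(\theta,v)\sim P_p$. Accept this pair with probability $1-u1_{\rm low}$.
- With probability $r/(1+r)$, draw $(\theta,v)\sim\bar P$, and then a Bernoulli variable $\xi$ with mean $S_p(\theta)$. If the pair is high and $\xi=0$, accept it with probability $(r-1)/\{r(1-\bar S(\theta))\}$, which is at most one. Otherwise reject it.

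The variable $Y$ records the type of the trial and the variables drawn. Given $Y$, the acceptance rule does not involve $p$. By (A.4), the accepted pair has subprobability law $Q_p/(1+r)$.

Let $M_p$ be the law of $Y$, and put $\psi(x,y)=x\log(x/y)-x+y$. On $[0,1]^2$ we have $(x-y)^2/2\le\psi(x,y)\le(x-y)^2/y$. If $y\le1/r$, then $1-y\ge\eta/2$, so the Bernoulli divergence satisfies

$$\mathrm{kl}(x,y)=\psi(x,y)+\psi(1-x,1-y)\le\frac5\eta\,\psi(x,y).$$

High values exceed $b\bar p(\theta)$. The log-sum inequality and $\psi\ge0$ therefore give

$$\int\bar p\,\psi(S_{\Pi'},\bar S)\,d\pi\le\frac1b\int\sum_vv\,\psi\big(\rho_{\Pi'}(\theta,v),\bar\rho(\theta,v)\big)\,\pi(d\theta)=\frac1b\,\mathrm{KL}(P_{\Pi'}\|\bar P).$$

Combining these bounds with (A.2), we obtain

$$\mathrm{KL}(M_{\Pi'}\|\bar M)=\frac{\mathrm{KL}(P_{\Pi'}\|\bar P)}{1+r}+\frac r{1+r}\int\bar p\,\mathrm{kl}(S_{\Pi'},\bar S)\,d\pi\le\tau'\,\mathrm{KL}(\Pi'\|\Pi^*).$$

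Now let $p\sim\Pi^*$, and let $W$ be any variable that is conditionally independent of $Y$ given $p$. Take $\Pi'$ to be the conditional law of $p$ given $W$, and average. This yields

$$(A.6)\qquad I(Y;W)\le\tau'I(p;W).$$

Also $I(p;Y)\le D_\eta$, because a trial of the first type carries information at most $D_\eta$ and one of the second type at most $\log2$.

Let $Y_1,Y_2,\dots$ be conditionally independent trials, and put $n=20m$. By the chain rule and (A.6),

$$\mathrm{KL}\big(E_{\Pi^*}M_p^n\,\|\,\bar M^n\big)=\sum_{j=1}^nI(Y_j;Y_1,\dots,Y_{j-1})\le\tau'D_\eta n^2/2\le2\times10^{-4}.$$

By Pinsker's inequality the two laws are within $0.01$ in total variation. Under $\bar M$, the acceptance probability $\bar C/(1+r)$ is at least $0.49$. By Hoeffding's inequality, $n$ such trials give at least $m$ acceptances with probability at least $0.999$.

Given $p$, the first $m$ accepted pairs of the infinite sequence have law $(Q_p/C_p)^m$. For independent trials from $\bar M$, they have law $(\bar Q/\bar C)^m$. Coupling the first $n$ trials and using (A.5), we get

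$$(A.7)\qquad \mathrm{TV}\big(E_{\Pi^*}(Q_p/C_p)^m,\ \bar P^m\big)\le0.011+2bm\le0.031 .$$

The same chain rule argument, applied directly to (A.2), gives

$$(A.8)\qquad \mathrm{TV}\big(E_{\Pi^*}P_p^m,\ \bar P^m\big)\le0.01 .$$

Finally we show that $C_p$ is concentrated. Let $W=1$ if $(C_p-\bar C)/(1+r)>\eta/10$, let $W=-1$ if it is below $-\eta/10$, and let $W=0$ otherwise. Pinsker's inequality for the acceptance indicator, together with (A.6), gives

$$2(\eta/10)^2P(W\ne0)\le\tau'\log3 .$$

So $P(W\ne0)\le10^{-4}$. When $W=0$, (A.5) gives $1-0.22\eta\le C_p/r\le1+0.2\eta$, and hence

$$(A.9)\qquad re^{-\eta/3}<C_p<re^{\eta/3}.$$

*Step 4: the contradiction.* Draw $p\sim\Pi^*$. Let $L$ and $L'$ be the random functions given by Lemma A.1 for $\rho_p$ and $\rho'_p$, with $G=e^\delta\sum_{q\in\mathcal P_0}q$. Since $\mathcal P_0$ is finite, (A.7) to (A.9) allow us to take $J$ so large that two things hold. The averaged laws of the data under $L$ and $L'$ are within $0.05$ in total variation. With probability at least $0.99$, $C(L')$ lies in the interval (A.9).

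We always have $e^{-\delta}p\le L\le e^\delta p$. Thus (3.4) gives $\hat C\le e^{\varepsilon+\eta/4}$ with probability at least $0.75$ under the first law.

When $C(L')$ lies in the interval (A.9),

$$L'/C(L')\ge e^{-\delta-2\varepsilon-4\eta/3}p\ge e^{-2\varepsilon-2\eta}p .$$

Thus (3.5) gives $\hat C\ge e^{\varepsilon+2\eta/3}$ with probability at least $0.74$ under the second law. These two events are disjoint, which contradicts the total variation bound. Hence $h>b$.

*Step 5: a correction.* Put $T=\exp\{4(D+1)/(\eta b)\}$ and $\lambda_1=\min(\lambda_0,T)$. For every $p\in\mathcal P$,

$$\int(p-T)_+\,d\pi\le\frac{D+1}{\log T}\le\frac{\eta h}4 .$$

By (A.3), the variable $\int\min(\lambda_1,p)\,d\pi$ has $\Pi^*$-mean at least $(1-\eta/4)h$. It is at most one. So with $\Pi^*$-probability at least $\eta b/4$, it is at least $(1-\eta/2)h\ge e^{-\eta}h$.

Let $\lambda=(b/h)\lambda_1$, and recall that $a=e^{-\eta}b$. Then $0\le\lambda\le T$ and $\int\lambda\,d\pi\le rb=e^{2(\varepsilon+\eta)}a$. Also $\min(\lambda,p)\ge(b/h)\min(\lambda_1,p)$. Using $\Pi^*\le e^{D_\eta/\tau}\Pi$, we conclude that

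$$(A.10)\qquad \Pi\{p:\lambda\in G_p(a,\varepsilon+\eta)\}\ge e^{-H_0},\qquad H_0=\frac{D_\eta}\tau+\log\frac4{\eta b}\le\frac{AD_\eta^2m^3}{\eta^4}.$$

*Step 6: duality.* The set $\mathcal K=\{\lambda:0\le\lambda\le T\}$ is compact and metrizable in the weak topology of $L^2(\pi)$, and it does not depend on $\mathcal P_0$. Each set $\mathcal K_p=\mathcal K\cap G_p(a,\varepsilon+\eta)$ is convex and norm closed, hence weakly closed.

For finite $\mathcal P_0$, the sets $\mathcal K_p$ have only finitely many membership patterns, and (A.10) holds for every $\Pi$. The minimax theorem for finite games gives a probability measure $\Lambda$ on $\mathcal K$ with $\Lambda(\mathcal K_p)\ge e^{-H_0}$ for all $p\in\mathcal P_0$.

By the portmanteau theorem, each of these inequalities defines a closed subset of the compact space of probability measures on $\mathcal K$. By the finite intersection property, one $\Lambda$ satisfies them for all $p\in\mathcal P$. The weak and norm Borel sets of the separable space $L^2(\pi)$ coincide, so $\Lambda$ is admissible in (3.2). This proves (3.6). $\square$

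PROOF FOR PROPOSITION 3.1. The integrals in (3.1) are unchanged by reparametrization, which proves (a). For (b), average nearly optimal measures $\Lambda_j$ with equal weights. For (c), apply Theorem 3.2 to each level set of the given function. The value of $a$ is the same for all of them, so (b) applies. $\square$

PROOF FOR THEOREM 4.1. Taking $c$ small makes $d$ large and $D\log d/d$ small. We use this without further comment.

*Upper bound.* Fix $p\in\mathcal M(d,D)$. Divide $(0,1]$ at the points $x_j=e^{-j/d}$, for $0\le j\le J=\lceil d(D+1+\log2d)\rceil$. This gives at most $d^2$ intervals. On each product cell, let $p^-$ be the value of $p$ at the upper corner. Then $p^-$ is nonincreasing and $p^-\le p$.

If all $\theta_i>x_J$ and $e^{1/d}\theta\in(0,1]^d$, then $p^-(\theta)\ge p(e^{1/d}\theta)$. A change of variables gives

$$\int p^-d\pi\ge e^{-1}\big(1-de^{D+1/d}x_J\big)\ge1/6 .$$

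So the density $f=p^-/\int p^-d\pi$ satisfies $f\le6p\le6e^D$.

Put $t=(D\log d/d)^{1/3}\le1/2$. Let $X\sim\pi$. Independently for each $i$, let $Y_i=X_iU_i$ with probability $t$, where $U_i$ is uniform on $(0,1)$, and let $Y_i=X_i$ otherwise. The law $\nu$ of $Y$ has density

$$\omega(y)=\prod_i\{1-t+t\log(1/y_i)\},\qquad\text{with}\qquad\int\omega^2d\pi=(1+t^2)^d .$$

Let $g(y)=E[f(X)\mid Y=y]$. Then $\int g\,d\nu=1$. Since $Y\le X$ coordinatewise, $g\le f\le6p$.

We next show that the squared maximal correlation of $X_1$ and $Y_1$ is at most $1-t/5$. It suffices to consider bounded $\varphi$ with $\int_0^1\varphi=0$. Put $\tilde\varphi(x)=x^{-1}\int_0^x\varphi$. Integrating the identity $(x\tilde\varphi^2)'=2\varphi\tilde\varphi-\tilde\varphi^2$ gives $\|\varphi-\tilde\varphi\|=\|\varphi\|$ in $L^2(0,1)$, and so $\|\tilde\varphi\|\le2\|\varphi\|$. With $v=E\operatorname{Var}(\varphi(X_1U_1)\mid X_1)$, we have

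$$E\operatorname{Var}(\varphi(Y_1)\mid X_1)=t(1-t)\|\varphi\|^2+tv,\qquad\operatorname{Var}\varphi(Y_1)\le(1+3t)\|\varphi\|^2+tv .$$

The first quantity is at least $t/5$ times the second, as claimed.

Write $f=\sum_Sf_S$ for the Hoeffding decomposition, in which $f_S$ depends on the coordinates in $S$ and has mean zero in each of them. The functions $g_S=E[f_S(X)\mid Y]$ are orthogonal in $L^2(\nu)$. By tensorization,

$$\|g_S\|^2_{L^2(\nu)}\le(1-t/5)^{|S|}\|f_S\|^2_{L^2(\pi)} .$$

Put $\zeta=\varepsilon/10$ and $k=\lceil(5/t)\log(6e^D/\zeta^2)\rceil$, so that $k\le AD/t$. Since $\|f\|^2\le6e^D$, the function $g$ is within $\zeta$ of $\sum_{|S|\le k}g_S$ in $L^2(\nu)$.

This sum has norm at most $(6e^D)^{1/2}$. It lies in a space that does not depend on $p$ and has dimension at most $\sum_{j\le k}\binom djd^{2j}\le d^{4k}$. Take a $\zeta$-net of the corresponding ball, and replace its members by their positive parts. We obtain a list, of log-cardinality at most $ADd^{4k}$, which for every $p$ contains some $\tilde g\ge0$ with $\int|\tilde g-g|\,d\nu\le2\zeta$.

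For $\tilde g$ in the list, put

$$M=6e^D(1+t^2)^d/\zeta,\qquad s=1/(6M),\qquad\lambda=s\,\tilde g\,\omega\,1\{\omega\le M\}.$$

For the member that approximates $g$, we have $\int\lambda\,d\pi\le s(1+2\zeta)$. On $\{\omega\le M\}$ we have $sg\omega\le p$. Markov's inequality gives $\int_{\omega>M}g\,d\nu\le\zeta$. Hence

$$\int\min(\lambda,p)\,d\pi\ge s\int_{\omega\le M}\min(\tilde g,g)\,d\nu\ge s(1-3\zeta).$$

Since $(1+2\zeta)/(1-3\zeta)\le e^\varepsilon$, this $\lambda$ is an $(a,\varepsilon/2)$-correction for $p$ with $a=s(1-3\zeta)$. Therefore

$$\log\kappa(\varepsilon/2)\le A\big(D+t^2d+D\log d/t\big)\le A(D^2d)^{1/3}(\log d)^{2/3}.$$

Theorem 3.1 with $\eta=\varepsilon/2$ gives the upper bound.

*Lower bound.* Now put $k=\lfloor(D^2d)^{1/3}\rfloor$. We may assume that $100D\le k\le d/4$ and $2k^2/d\le D/4$. We shall prove that

$$(A.11)\qquad\kappa(1/5)\ge e^{k/100}.$$

Choose $N=\lceil2^ke^{-D/2}\rceil$ independent uniform $k$-subsets $I_j$ of $\{1,\dots,d\}$. Put

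$$\Gamma_j=\{\theta:\theta_i\le1/2\text{ for all }i\in I_j\},\qquad\Gamma=\bigcup_j\Gamma_j,\qquad p=1_\Gamma/\pi(\Gamma).$$

Let $n(\theta)$ be the number of coordinates of $\theta$ that are at most $1/2$. If $n(\theta)\ge d/2$, then

$$P(\theta\in\Gamma_j)\ge\prod_{i=0}^{k-1}\frac{d/2-i}{d-i}\ge2^{-k}e^{-2k^2/d}\ge2^{-k}e^{-D/4}.$$

It follows that $E\pi(\Gamma)\ge e^{-3D/4}/4\ge2e^{-D}$. So the event $\mathcal E=\{\pi(\Gamma)\ge e^{-D}\}$ has probability at least $e^{-D}$. On this event, $p\in\mathcal M(d,D)$.

Values $a<e^{-k/100}$ contribute more than $e^{k/100}$ to the infimum defining $\kappa$. So let $a\ge e^{-k/100}$, and fix $\lambda$ with $\int\lambda\,d\pi\le e^{2/5}a\le2a$. Put $u=D/(4k)$ and $\Omega=\{\theta:n(\theta)\le(1+u)d/2\}$. By Hoeffding's inequality,

$$e^D\pi(\Omega^c)\le e^{D-u^2d/2}\le e^{D-k/32}\le a/2 .$$

On $\mathcal E$, therefore,

$$\int\min(\lambda,p)\,d\pi\le\frac a2+\sum_jV_j,\qquad V_j=\int_{\Gamma_j\cap\Omega}\min(\lambda,e^D)\,d\pi .$$

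The $V_j$ are independent and bounded by $z=e^D2^{-k}$. Moreover, since $D\ge14$,

$$\sum_jEV_j\le2aN2^{-k}(1+u)^k\le4ae^{-D/4}\le a/8 .$$

Using $e^x\le1+2x$ on $[0,1]$, we get

$$P\Big(\sum_jV_j\ge a/2\Big)\le\exp\{-a/(4z)\}\le\exp(-e^{k/2}).$$

Thus, conditionally on $\mathcal E$, any fixed $\lambda$ belongs to $G_p(a,1/5)$ with probability at most $\exp(D-e^{k/2})$. Averaging over an arbitrary $\Lambda$ gives $H(a,1/5)\ge e^{k/2}-D\ge e^{k/100}$. This proves (A.11).

Finally, $\varepsilon\le1/10$ and $w\le1/2<e^{-2/5}$. An estimator attaining $m(\varepsilon,w)$ therefore satisfies the hypotheses of Theorem 3.2 with both parameters equal to $1/10$. Hence $AD^2m(\varepsilon,w)^4\ge e^{k/100}$, which gives the lower bound. $\square$
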